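# ON A DETERMINISTIC PENALTY FUNCTION METHOD FOR LINEAR PROGRAMS WITH O(m) RANK-ONE UPDATES PER DIGIT

Claude

*Autonomous unpublished manuscript*

## PREFACE

Minimizing a quadratic penalty function reduces to solving linear systems, and consecutive systems can be made to differ in a single diagonal weight. Chebotarev showed that finitely many such changes lead to the exact solution of a linear program. His result gives no polynomial estimate of their number.

This paper obtains such an estimate for a modified method, in which the weights and shifts of the penalty are adjusted during the computation. The number of changes per digit is proportional to the number $m$ of equations. Dynamic and block-angular programs are considered at the end.

## ABSTRACT

A deterministic algorithm is described, each step of which changes one weight of a quadratic penalty function. If a linear program has $m$ independent equations and an optimal solution, then $O(m\ln(m\chi))$ steps and rounding pivots give an exact solution. Here $\chi\ge2$ bounds the nonzero minors of the data and their reciprocals. Neither uniqueness nor nondegeneracy is required.

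Used as a cutting-plane method in $E^m$, with outer radius $R$ and inner radius $r$, the algorithm needs $O(m\ln(3R/r))$ oracle calls and $O(m^3\ln(3R/r))$ other operations, without fast matrix multiplication. Operations are counted in exact real arithmetic with square roots.

## 1. INTRODUCTION

Chebotarev [1] solves a linear program by following the piece-wise linear trajectory of minimizers of a quadratic penalty function. At each corner point one diagonal element of the matrix changes, and the triangular factors are updated. His main result is that the exact solution is reached in finitely many steps. It assumes that the solution and the trajectory are unique, and the first point is obtained as the limit of a separate iteration. Finite continuation methods of this kind were developed further in [2, 3]. Finiteness says little about speed, however: solution paths of parametric quadratic programs can have exponentially many pieces [4].

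Polynomial bounds on the number of diagonal changes come from interior-point methods. Karmarkar's partial updating [5] leads to $O(n)$ rank-one updates per digit, where $n$ is the number of variables [6]. Lee and Sidford [7] replaced $n$ by $m$ in the number of Newton iterations, up to logarithmic factors, but an iteration of their method changes many weights.

Bounds entirely free of $n$ are given by cutting-plane methods. These seek a point of a convex set in $E^m$ which lies in a cube of half-width $R$ and contains a ball of radius $r$. Let $\Lambda=\ln(mR/r)$, and let $\omega$ be the exponent of matrix multiplication.

- The ellipsoid method makes $O(m^2\Lambda)$ oracle calls, each followed by one rank-one update.
- The method of inscribed ellipsoids [8] and Vaidya's method [9] make $O(m\Lambda)$ calls. The latter uses $O(m^{\omega+1}\Lambda)$ operations, the best deterministic bound known to us.
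- Lee, Sidford and Wong [10] obtained $O(m^3\Lambda^{O(1)})$ operations by randomization.
- Jiang, Lee, Song and Wong [11] obtained $O(m^3\Lambda)$, using randomization and fast rectangular matrix multiplication.

Our purpose is to show that changing one weight at a time is enough to improve on these bounds. The algorithm below is deterministic and uses only ordinary rank-one updates. It makes $O(m\ln(3R/r))$ steps of $O(m^2)$ operations each (Theorem 2 and Corollary 1). Thus the bound of [11] is freed from randomization, from fast matrix multiplication, and from the factor $m$ under the logarithm. For a solvable linear program of full row rank, the finite termination of [1] becomes termination in $O(m\ln(m\chi))$ steps and pivots, from an explicit initial point (Theorem 3).

Several ingredients are borrowed. Shifted penalties are due to Powell [12]. Measuring progress by a determinant and discarding constraints of small leverage come from [8, 9]. Postponing an update until a coordinate leaves a window comes from [5]. Our weights are rough versions of the $\ell_1$ Lewis weights, see [13] and [7]. Reading a primal solution from the multipliers of the cuts is in the spirit of [14]. What we believe to be new is a potential that involves only the current, inexact weights and gains a constant whenever one of them is corrected. The exact leverage scores of a moving centre, whose maintenance is the main difficulty in [10, 11], are never needed.

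Some limits should be stated. Our penalty is applied to the dual constraints, and nothing is claimed about the length of the unmodified trajectory of [1]. The bound depends on $\chi$, so it is not strongly polynomial. A strongly polynomial algorithm was recently given by OpenAI, and [15] reduces its exponent to 50. Finally, we count arithmetic operations, comparisons and square roots on real numbers, and we do not study round-off.

## 2. A SUFFICIENT CONDITION FOR TERMINATION

Let $A$ be an $m\times n$ matrix with columns $a_1,\dots,a_n$. The problem to be solved and its dual are

$$f=\min\{p^Tx:\ Ax=b,\ x\ge0\}, \tag{1}$$

$$\max\{b^Ty:\ A^Ty\le p\}. \tag{2}$$

Until Section 6 the constraints are seen only through an *oracle*. Given $y\in E^m$, the oracle either stops the computation or returns an inequality $g^Tz\le h$ with $g\ne0$ and $g^Ty\ge h$.

Fix $R\ge r>0$. We list, as $g_j^Tz\le h_j$, the $2m$ inequalities $\pm z_k\le R$ and all inequalities returned so far. An inequality returned twice receives two indices. We look for multipliers $u_j>0$ such that

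$$\sum_j u_jg_j=0, \tag{3}$$

$$\sum_j u_j\,(h_j-r\|g_j\|)<0, \tag{4}$$

the norm being euclidean. Such multipliers prove that no ball of radius $r$ satisfies all the listed inequalities. Indeed, its centre $z$ would satisfy $h_j-r\|g_j\|\ge g_j^Tz$ for every $j$.

A *state* consists of positive multipliers satisfying (3), a partition of the indices into a working set $J$ and a retired set $K$, and weights $w_j>0$, $j\in J$, for which

$$C=\sum_{j\in J}w_jg_jg_j^T$$

is positive definite. For $j\in J$ put

$$\rho_j=(g_j^TC^{-1}g_j)^{1/2},\qquad \sigma_j=w_j\rho_j^2,\qquad \theta_j=\frac{u_j}{w_j\rho_j}. \tag{5}$$

The leverages $\sigma_j$ are the diagonal elements of an orthogonal projector of rank $m$. Hence $0<\sigma_j\le1$ and $\sum_{j\in J}\sigma_j=m$. The penalty function of the state is

$$F(y)=\sum_{j\in K}u_j(g_j^Ty-h_j)+\frac12\sum_{j\in J}w_j\,(g_j^Ty-h_j+\rho_j)^2 . \tag{6}$$

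For the analysis we introduce the continuously differentiable, nondecreasing function

$$\varphi(\theta)=\begin{cases}\frac38+\frac14\ln2\theta, & 0<\theta\le\frac12,\\[2pt] \theta-\frac12\theta^2, & \frac12\le\theta\le1,\\[2pt] \frac12, & \theta\ge1,\end{cases}$$

and the potential

$$\Psi=\frac1{16}\ln\det C+\sum_{j\in J}\sigma_j\varphi(\theta_j)-\sum_{j\in J\cup K}h_ju_j . \tag{7}$$

The following inequality is familiar from the theory of John's ellipsoid.

**Lemma 1.** $\ \sum_{j\in J}\sigma_j\ln(\|g_j\|^2/\rho_j^2)\ge\ln\det C$.

*Proof:* The unit vectors $z_j=C^{-1/2}g_j/\rho_j$ satisfy $\sum\sigma_jz_jz_j^T=I$ and $z_j^TCz_j=\|g_j\|^2/\rho_j^2$. Jensen's inequality in an eigenbasis of $C$ gives $\ln(z_j^TCz_j)\ge z_j^T(\ln C)z_j$. Multiply by $\sigma_j$ and sum. The right-hand side becomes the trace of $\ln C$. ||

**Theorem 1.** *A state satisfies (4) whenever*

$$\Psi>\frac{3m}8-\frac m8\ln4r .$$

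*Proof:* Suppose that (4) fails, and put $v_j=r\|g_j\|/\rho_j$. Since $u_j=\sigma_j\theta_j/\rho_j$ on $J$,

$$\sum_{j\in J\cup K}h_ju_j\ \ge\ r\sum_{j\in J}u_j\|g_j\|=\sum_{j\in J}\sigma_j\theta_jv_j .$$

For all $\theta,v>0$ we have $\varphi(\theta)\le\frac12+\frac18\ln2\theta$ and $\ln(8\theta v)\le8\theta v-1$. Therefore $\varphi(\theta)-\theta v\le\frac38-\frac18\ln4v$, and

$$\Psi\le\frac{3m}8-\frac m8\ln4r+\frac1{16}\Big(\ln\det C-\sum_{j\in J}\sigma_j\ln\frac{\|g_j\|^2}{\rho_j^2}\Big).$$

The last term is nonpositive by Lemma 1. ||

## 3. THE OUTLINE OF THE ALGORITHM

In the initial state $K$ is empty and $J$ consists of the $2m$ inequalities of the cube, with

$$w_j=\frac1{32R^2},\qquad u_j=\frac3{32R}.$$

Then (3) holds, $\rho_j=4R$, $\sigma_j=\frac12$ and $\theta_j=\frac34$. The potential equals

$$\Psi_0=\frac{9m}{32}-\frac m8\ln4R . \tag{8}$$

The algorithm tries to keep every $\theta_j$ between $\frac12$ and $1$. To *retire* an index means to move it from $J$ to $K$; its weight becomes zero and its multiplier is kept. As long as (4) fails, we carry out the first applicable rule of the following list and then bring the quantities (5) up to date.

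1) If $\min_{j\in J}\theta_j\le\frac12$, let $i$ attain the minimum. Retire $i$ if $\sigma_i<\frac1{600}$. Otherwise multiply $w_i$ by $\frac{15}{16}$.

2) If some $\sigma_i<\frac1{600}$, retire $i$.

3) If some $\theta_i\ge1$, multiply $w_i$ by $\frac{17}{16}$.

4) Otherwise, compute the minimizer $y$ of $F$ from

$$Cy=\sum_{j\in J}w_j(h_j-\rho_j)g_j-\sum_{j\in K}u_jg_j, \tag{9}$$

and put $\hat u_j=w_j(g_j^Ty-h_j+\rho_j)$ for $j\in J$. Move the working multipliers along the segment from $u$ to $\hat u$, and stop at the first point where some $\theta_j$ equals $\frac12$ or $1$. Such a point is called a *corner point*, and reaching it completes the rule.

If the closed segment has no corner point, set $u_j=\hat u_j$ for $j\in J$ and call the oracle at $y$. Give the returned inequality a new index $i$, and compute $\rho_i=(g_i^TC^{-1}g_i)^{1/2}$ with the present $C$. Then *insert* $i$ into $J$ by setting

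$$u_i=\frac1{16\rho_i},\qquad w_i=\frac1{16\rho_i^2},\qquad u_j\leftarrow u_j-u_iw_j\,g_j^TC^{-1}g_i\quad(j\in J,\ j\ne i). \tag{10}$$

A *step* is a change of one weight, that is, a multiplication, a retirement or an insertion. At a corner point rule 1 or rule 3 applies. Hence system (9) is solved at most once between consecutive steps.

When the oracle is called, all the expressions squared in (6) are positive. The point $y$ then also minimizes the usual one-sided penalty function, in which only their positive parts are squared.

## 4. DETERMINATION OF THE NUMBER OF STEPS

We show that every rule produces a state again, and we estimate the change of $\Psi$. Primes denote values after a change.

Let $w_i$ change by $\Delta$. We allow $w_i=0$ or $w_i'=0$, the corresponding leverage being zero. Put $\gamma=1+\Delta\rho_i^2$. If $\gamma>0$, then $C'$ is positive definite, and the Sherman-Morrison formula gives

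$$\det C'=\gamma\det C,\qquad \rho_j'^2=\rho_j^2-\frac\Delta\gamma\,(g_j^TC^{-1}g_i)^2,\qquad \rho_i'^2=\frac{\rho_i^2}\gamma . \tag{11}$$

**Lemma 2.** *Let $\gamma>0$, let the multipliers be fixed, and put $S=\sum_{j\in J,\,j\ne i}\sigma_j\varphi(\theta_j)$. If $\Delta>0$, then*

$$S'-S\ge-\tfrac12(\sigma_i'-\sigma_i). \tag{12}$$

*If $\Delta<0$, and $\underline\theta\in(0,\frac12]$ is a lower bound for all $\theta_j$, then*

$$S'-S\ge(\sigma_i-\sigma_i')\Big[\varphi(\underline\theta)-\tfrac18(1-\ln\gamma)\Big]. \tag{13}$$

*Proof:* For $j\ne i$ we have $\theta_j=u_j/\sqrt{w_j\sigma_j}$, with $u_j$ and $w_j$ fixed. The derivative of $\sigma_j\varphi(\theta_j)$ with respect to $\sigma_j$ is therefore $\psi(\theta_j)$, where

$$\psi(\theta)=\varphi(\theta)-\tfrac12\theta\,\frac{d\varphi}{d\theta}.$$

On the three intervals used to define $\varphi$, the function $\psi$ equals $\frac14+\frac14\ln2\theta$, $\frac12\theta$ and $\frac12$. So it is nondecreasing and at most $\frac12$. By the mean value theorem,

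$$S'-S=\sum_{j\ne i}\psi(\tilde\theta_j)(\sigma_j'-\sigma_j),$$

with $\tilde\theta_j$ between $\theta_j$ and $\theta_j'$. The differences $\sigma_j'-\sigma_j$ add up to $\sigma_i-\sigma_i'$, because the leverages always add up to $m$.

If $\Delta>0$, all these differences are nonpositive by (11), and (12) follows.

If $\Delta<0$, they are nonnegative. In this case (11) and the inequality $|g_j^TC^{-1}g_i|\le\rho_j\rho_i$ give $\rho_j'^2\le\rho_j^2/\gamma$, so that $\tilde\theta_j\ge\underline\theta\sqrt\gamma$. The bracket in (13) equals $\psi(\underline\theta\sqrt\gamma)$. ||

**Lemma 3.** *A multiplication in rule 1 or rule 3 increases $\Psi$ by at least $\sigma_i/576\ge1/345600$. A retirement decreases $\Psi$ by at most $1/1800$.*

*Proof:* Write $\sigma=\sigma_i$ and $\sigma'=\sigma_i'$. By the order of the rules, a weight is multiplied only when $\sigma\ge1/600$. The multipliers do not change, and $\gamma>0$ in each case below, so the result is a state.

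*Multiplication by $17/16$.* Here $\gamma=1+\sigma/16$, so $\ln\gamma\ge\sigma/17$ and $\sigma'\le17\sigma/16$. Also $\varphi(\theta_i)=\frac12$ and $\theta_i'\ge16/17$, whence $\varphi(\theta_i')\ge\frac12-\frac1{578}$. By (12),

$$\Psi'-\Psi\ \ge\ \frac{\ln\gamma}{16}-\frac{\sigma'}{578}\ \ge\ \frac\sigma{272}-\frac\sigma{544}=\frac\sigma{544}.$$

*Multiplication by $15/16$.* Here $\gamma=1-\sigma/16$. Inequality (13) with $\underline\theta=\theta_i$ gives

$$\Psi'-\Psi\ge\frac{\ln\gamma}{16}+\sigma'\big[\varphi(\theta_i')-\varphi(\theta_i)\big]-\frac18(\sigma-\sigma')(1-\ln\gamma). \tag{14}$$

Put $\ell=\ln\frac{16}{15}$, so that $\frac1{16}\le\ell\le\frac1{15}$. Concavity of the logarithm gives $\ln\gamma\ge-\ell\sigma$, and hence $1-\ln\gamma\le\frac{16}{15}$. From $\sigma'=15\sigma/(16\gamma)$ we get

$$\sigma'\ge\frac{15}{16}\,\sigma,\qquad 0\le\sigma-\sigma'=\frac{\sigma(1-\sigma)}{16\gamma}\le\frac{16}{15}\,\ell\sigma(1-\sigma).$$

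Further, $\theta_i'=\frac{16}{15}\sqrt\gamma\,\theta_i\le\frac8{15}$ and $\ln(\theta_i'/\theta_i)\ge\ell(1-\sigma/2)$. On $(0,\frac8{15}]$ we have $\theta\,d\varphi/d\theta\ge\frac{56}{225}$. Thus

$$\varphi(\theta_i')-\varphi(\theta_i)\ge\frac{56}{225}\,\ell\Big(1-\frac\sigma2\Big).$$

Substitution into (14) yields

$$\Psi'-\Psi\ge\ell\sigma\Big[-\frac1{16}+\frac7{30}\Big(1-\frac\sigma2\Big)-\frac{32}{225}(1-\sigma)\Big].$$

The bracket increases with $\sigma$, and at $\sigma=0$ it equals $\frac{103}{3600}>\frac1{36}$. So the gain is at least $\sigma/576$.

*Retirement.* Here $\sigma<1/600$, $\gamma=1-\sigma$ and $\sigma'=0$. Take $\underline\theta=\theta_i$ in rule 1 and $\underline\theta=\frac12$ in rule 2. In both cases $\varphi(\theta_i)-\varphi(\underline\theta)\le\frac18$. Since $-\ln\gamma\le1.01\,\sigma$, inequality (13) gives

$$\Psi'-\Psi\ \ge\ \frac{\ln\gamma}{16}-\frac\sigma8-\frac\sigma8(1-\ln\gamma)\ \ge\ -\frac\sigma3\ \ge\ -\frac1{1800}.\qquad ||$$

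**Lemma 4.** *The movement along the segment in rule 4 does not decrease $\Psi$. An insertion increases $\Psi$ by at least $1/900$.*

*Proof:* Put $s_j=h_j-g_j^Ty$. Whenever (3) holds, we have $\sum h_ju_j=\sum s_ju_j$.

By (9), relation (3) holds at $\hat u$, and hence on the whole segment. Up to the first corner point all $\theta_j$ lie in $[\frac12,1]$. The multipliers thus stay positive, and

$$\sigma_j\varphi(\theta_j)=\rho_ju_j-\frac{u_j^2}{2w_j}.$$

As $\hat u_j=w_j(\rho_j-s_j)$, the potential differs by a constant from $-\sum_{j\in J}(u_j-\hat u_j)^2/(2w_j)$. This proves the first assertion.

At an insertion $u_j=\hat u_j$, so $s_j=\rho_j(1-\theta_j)$, and $1-\theta_j$ is the derivative of $\varphi$ at $\theta_j$. The oracle guarantees $s_i\le0$. We perform (10) in two stages.

First change the multipliers and keep $C$. This preserves (3). Each old $\theta_j$ changes by $\eta_j=-u_i\,g_j^TC^{-1}g_i/\rho_j$, where

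$$|\eta_j|\le u_i\rho_i=\frac1{16},\qquad \sum_j\sigma_j\eta_j^2=u_i^2\rho_i^2=\frac1{256}.$$

So every old $\theta_j$ stays above $\frac7{16}$, and the multipliers stay positive. The sum $\sum h_ju_j$ changes by

$$s_iu_i+\sum_j s_jw_j\rho_j\eta_j\ \le\ \sum_j\sigma_j(1-\theta_j)\eta_j .$$

On $[\frac7{16},\infty)$ the derivative of $\varphi$ has Lipschitz constant $\frac{64}{49}$. Hence $\sum\sigma_j\varphi(\theta_j)$ changes by at least

$$\sum_j\sigma_j(1-\theta_j)\eta_j-\frac{32}{49}\cdot\frac1{256}.$$

The first stage therefore loses at most $1/392$.

Now raise $w_i$ from $0$ to $1/(16\rho_i^2)$. Then $\gamma=17/16$ and $\theta_i'=\sqrt\gamma>1$. The new term of (7) is $\sigma_i'/2$, and by (12) it covers the loss in the old terms. The determinant contributes $\frac1{16}\ln\frac{17}{16}\ge\frac1{272}$. It remains to note that $\frac1{272}-\frac1{392}>\frac1{900}$. ||

We can now count the steps.

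**Theorem 2.** *Let $R\ge r>0$. For any oracle, the algorithm ends after at most $225\,m\ln(3R/r)$ oracle calls and at most $43200\,m\ln(3R/r)$ steps. Unless the oracle has stopped it, it ends with positive multipliers satisfying (3) and (4).*

*Proof:* Consider a state, reached by the algorithm, in which (4) fails. Let it be preceded by $N_1$ insertions, $N_2$ retirements and $N_3$ multiplications. Lemmas 3 and 4, Theorem 1 and (8) give

$$\frac{N_1}{900}-\frac{N_2}{1800}+\frac{N_3}{345600}\ \le\ \Psi-\Psi_0\ \le\ \frac m8\ln\frac Rr+\frac{3m}{32}.$$

Since $C$ is nonsingular, $|J|=2m+N_1-N_2\ge m$. Thus $N_2\le N_1+m$, and

$$192N_1+N_3\le43200\,m\ln\frac Rr+32592\,m .$$

This bounds $N_1$, and it bounds the number of steps, which is at most $2N_1+N_3+m$. Of two consecutive completed applications of the rules at least one is a step, so the algorithm ends. The last application adds at most one call and one step. The stated bounds follow because $225\ln3>171$ and $43200\ln3>32594$. ||

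For $R\ge2r$ the number of calls is optimal up to a constant factor, by the classical argument of [16]. Let the oracle keep a box, initially the cube, and halve it along the coordinates in cyclic order, always retaining a half whose interior misses $y$. After $m\lfloor\log_2(R/r)\rfloor$ calls the box still contains a ball of radius $r$, so no method can have obtained (3)-(4).

## 5. THE UPDATING PROCEDURE AND THE COST OF A STEP

An insertion takes place only when all leverages are at least $1/600$. They add up to $m$, so $|J|\le600m+1$ at all times.

We store the working inequalities, the numbers $w_j$, $u_j$, $\rho_j$ and $\|g_j\|$ for $j\in J$, and the factorization $C=LDL^T$. The retired inequalities enter (4) and (9) only through

$$\sum_{j\in K}u_jg_j\qquad\text{and}\qquad\sum_{j\in K}u_j(h_j-r\|g_j\|),$$

and these sums are accumulated. The work from one step to the next is as follows.

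1) If rule 4 applies, solve (9) by forward and backward substitution, and locate the corner point by a ratio test.

2) For the index $i$ whose weight changes, compute $C^{-1}g_i$ and the products $g_j^TC^{-1}g_i$, $j\in J$. Use them in (10) if required, and in (11).

3) Modify $L$ and $D$ for the term $\Delta g_ig_i^T$ by Bennett's method [17], as in [1].

Each item takes $O(m^2)$ operations. Combining this with Theorem 2, we obtain the following.

**Corollary 1.** *Let a convex set be contained in $[-R,R]^m$ and be given by a separation oracle, and let $0<r\le R$. The algorithm finds a point of the set or proves that the set contains no ball of radius $r$. It is deterministic and uses $O(m\ln(3R/r))$ oracle calls and $O(m^3\ln(3R/r))$ other operations.*

## 6. DETERMINATION OF THE EXACT SOLUTION

We return to (1). Suppose that $A$ has rank $m$ and that (1) has an optimal solution. If $b=0$, then $x=0$ is optimal, so let $b\ne0$. Let $\nu$ be $n$ plus the number of nonzero elements of $A$.

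Let $\chi\ge2$ be such that all nonzero minors of the matrices

$$(A\ \ b)\qquad\text{and}\qquad\begin{pmatrix}A\\ p^T\end{pmatrix}$$

have absolute values in $[1/\chi,\chi]$. For integer data any upper bound on the absolute values of the minors will do. The algorithm does not need to know $\chi$.

For a basis $B$, denote the basic solutions of (1) and (2) by $x^B$ and $y^B$, and put $s^B=p-A^Ty^B$. By Cramer's rule,

$$\text{all nonzero elements of }x^B,\ y^B,\ s^B,\ A_B^{-1},\ A_B^{-1}A\text{ have absolute values in }[\chi^{-2},\chi^2]. \tag{15}$$

The standard passage to a vertex will be used in the following form.

**Lemma 5.** *(a) Let $A^T\bar y\le\tilde p$ for some vector $\tilde p$. In $m$ pivots one finds a basis $B'$ and a point $y'$ with $A^Ty'\le\tilde p$, with equality on $B'$, and with $b^Ty'\ge b^T\bar y$.*

*(b) Let $x\ge0$ have $k$ positive coordinates, and let some basis be given. In at most $k$ pivots one finds a basis $B$ and a vector $x'\ge0$ supported on $B$, with $Ax'=Ax$ and $p^Tx'\le p^Tx$.*

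*Each pivot takes $O(\nu+m^2)$ operations, after an initial $O(m^3)$.*

*Proof:* (a) Keep a set of independent tight constraints, initially empty, and a basis of the orthogonal complement of their columns. Take $d\ne0$ in this complement. Choose its sign so that $b^Td\ge0$ and $a_j^Td>0$ for some $j$. If $b^Td\neq0$, this is possible because $b$ is a nonnegative combination of the columns. If $b^Td=0$, it is possible because $A$ has rank $m$. Move along $d$ until a constraint with $a_j^Td>0$ is tight, and add it to the set.

(b) Take a nonbasic $j$ with $x_j>0$. Let $d$ satisfy $Ad=0$ and $d_j=1$, and vanish at the other nonbasic coordinates. If $p^Td\ge0$, move along $-d$. Otherwise move along $d$, which has a negative coordinate because (1) is bounded. Either $x_j$ reaches zero, or a decreasing basic variable does so and is exchanged with $j$. In both cases there is one positive nonbasic variable fewer.

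The complement in (a) and the inverse of the basis in (b) are updated by one elimination step per pivot. ||

A *run* with parameter $H\ge2$ is defined as follows. Put $R=H$, $r=1/H$ and $\tilde p_j=p_j+r\|a_j\|$. Apply the algorithm of Section 3 with this oracle:

- If $a_j^Ty>\tilde p_j$ for some $j$, return $a_j^Tz\le\tilde p_j$. Here $a_j\neq0$, since (2) is feasible.
- Otherwise call $y$ *admissible*, and return $-b^Tz\le-b^Ty$.

The oracle never stops the computation, so it ends with (3)-(4). Let $x_j$ be the total multiplier of the copies of the $j$-th constraint. Let $t$ be the total multiplier of the inequalities of the second kind. Let $v$ be the contribution of the cube inequalities to (3). If $t>0$, let $\bar y$ be the admissible point with the largest value of $b^Ty$. Then (3) and (4) imply

$$Ax+v=tb,\qquad p^Tx+(R-r)\|v\|_1<t\,(b^T\bar y+r\|b\|), \tag{16}$$

where the last expression is read as zero if $t=0$.

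If $t=0$, the run fails. Otherwise scale the multipliers so that $t=1$. Apply Lemma 5(a) to $\bar y$, and then Lemma 5(b) to $x$, starting from the basis $B'$. The run *succeeds* if

$$x^B\ge0,\qquad s^{B'}\ge0,\qquad p^Tx^B=b^Ty^{B'}.$$

In that case $x^B$ and $y^{B'}$ are optimal. We make runs with $H=2,4,16,256,\dots$, squaring $H$ after each failure.

**Theorem 3.** *Let $A$ have rank $m$, let $b\ne0$, and let (1) have an optimal solution. The procedure finds exact optimal basic solutions of (1) and (2) in $O(m\ln(m\chi))$ steps and pivots. The total number of operations is $O\big(m(\nu+m^2)\ln(m\chi)\big)$.*

*Proof:* We show that a run succeeds when $H\ge H_*=4m^{3/2}\chi^7$.

Let $x^*$ and $y^*$ be optimal basic solutions, and put $s^*=p-A^Ty^*$. By (15) and the equation in (16),

$$p^Tx=s^{*T}x+y^{*T}(tb-v)\ \ge\ s^{*T}x+tf-\chi^2\|v\|_1 .$$

Since $R-r\ge\chi^2+1$, the inequality in (16) gives

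$$s^{*T}x+\|v\|_1<t\,(b^T\bar y-f+r\|b\|).$$

The left side is nonnegative, so $t>0$, and we take $t=1$.

Put $\bar s=\tilde p-A^T\bar y\ge0$. Then

$$b^T\bar y-f=r\sum_jx_j^*\|a_j\|-x^{*T}\bar s .$$

Also $\|a_j\|\le\sqrt m\,\chi$, so that $\|b\|\le\sum_j x_j^*\|a_j\|\le m^{3/2}\chi^3$. Consequently

$$s^{*T}x+x^{*T}\bar s+\|v\|_1<\delta,\qquad\text{where}\quad\delta=2rm^{3/2}\chi^3\le\tfrac12\chi^{-4}. \tag{17}$$

Let $x'$ and $y'$ be given by Lemma 5, and put $s'=\tilde p-A^Ty'\ge0$. We have

$$s^{*T}(x'-x)=p^T(x'-x)\le0,\qquad x^{*T}(s'-\bar s)=b^T(\bar y-y')\le0 .$$

So (17) gives $s^{*T}x'<\delta$ and $x^{*T}s'<\delta$.

On $B$ we have $x^B-x'=A_B^{-1}v$, and both vectors vanish elsewhere. Moreover,

$$s_j'-s_j^{B'}=r\Big(\|a_j\|-\sum_{l\in B'}(A_{B'}^{-1}a_j)_l\,\|a_l\|\Big).$$

Thus (15) and (17) give, for every $j$,

$$|x_j^B-x_j'|\le\chi^2\delta\le\tfrac12\chi^{-2},\qquad |s_j^{B'}-s_j'|\le r\sqrt m\,\chi(1+m\chi^2)\le\delta\le\tfrac12\chi^{-2}.$$

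Every coordinate of $x^B$ and of $s^{B'}$ is therefore at least $-\frac12\chi^{-2}$. By (15) it is nonnegative.

Suppose that $x_j^B>0$ and $s_j^*>0$ for some $j$. Then $x_j'\ge\frac12\chi^{-2}$, and $s^{*T}x'\ge\frac12\chi^{-4}\ge\delta$, which is impossible. So $x^B$ is complementary to $s^*$ and is optimal. In the same way $s^{B'}$ is complementary to $x^*$, so $y^{B'}$ is optimal. The run succeeds.

By Theorem 2 and Lemma 5, one run makes $O(m\ln H)$ steps, oracle calls and pivots. Each takes $O(\nu+m^2)$ operations. The values of $\ln H$ double from run to run, and the last one is less than $2\ln H_*$. Summation completes the proof. ||

## 7. APPLICATION TO DYNAMIC LINEAR PROGRAMS

In a dynamic, or staircase, program the rows of $A$ form $N$ consecutive groups of at most $k$ rows. Each column meets at most two neighbouring groups. For fixed block sizes a step of [1] costs $O(N)$ operations. The same is true here.

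Let $C_0$ be any nonnegative combination of $O(m)$ matrices $gg^T$, where each $g$ is a column of $A$ or a coordinate vector. Then $C_0$ is positive semidefinite and has half-bandwidth less than $2k$. It can be formed and factorized as $LDL^T$ in $O(mk^2)$ operations. If the $l$-th pivot is zero, the rest of its column is zero too, and we take the coordinate vector $e_l$ as the $l$-th column of $L$.

In a run we have $C=C_0+\alpha bb^T$ with $\alpha\ge0$. Since $C$ is nonsingular, $C_0$ has at most one zero pivot. Replacing that pivot by $1$ adds $e_le_l^T$ to $C_0$. So $C$ differs from a factorized nonsingular band matrix by a term of rank at most two, and systems with $C$ are solved by the Woodbury formula. The products with the working inequalities take $O(mk)$ operations, all copies of $-b$ being treated together.

The pivots of Lemma 5 need only the same factorization. In part (a), factorize the sum of $a_ja_j^T$ over the current tight set, and take $d=L^{-T}e_l$ for a zero pivot $l$. In part (b), use $A_B^{-1}=A_B^T(A_BA_B^T)^{-1}$.

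Thus, under the hypotheses of Theorem 3, every step and every pivot takes $O(\nu+Nk^3)$ operations. This preserves the structural advantage of [1]. It is not a record for this class, for which [18] gives a nearly linear randomized approximation algorithm.

## 8. APPLICATION TO BLOCK-ANGULAR PROGRAMS

For a block-angular program with $n_0$ coupling columns, the algorithm can work in the space of the coupling variables $x_0$ alone. Put

$$V(x_0)=p_0^Tx_0+\sum_{i=1}^N\min\{p_i^Tx_i:\ B_ix_i=b_i-\Phi_ix_0,\ x_i\ge0\}.$$

Suppose that $x_0$ ranges over a cube $Q$ on which all the block problems have optimal solutions. Then $V$ is convex and continuous on $Q$. One sweep through the blocks gives $V(x_0)$ and the subgradient $p_0-\sum\Phi_i^Ty_i$, where the $y_i$ are optimal dual solutions of the blocks.

**Corollary 2.** *Let $0<\varepsilon\le1$. At most $225\,n_0\ln(3/\varepsilon)$ sweeps and $O(n_0^3\ln(3/\varepsilon))$ other operations give a point $x_0\in Q$ with*

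$$V(x_0)\le\min_QV+\varepsilon\,\big(\max_QV-\min_QV\big). \tag{18}$$

*Proof:* Translate $Q$ to $[-R,R]^{n_0}$ and take $r=\varepsilon R$. At a point outside $Q$, the oracle returns a violated inequality of $Q$. At a point $y\in Q$ it computes a subgradient $g$. If $g=0$, then $y$ is optimal and the oracle stops. Otherwise it returns $g^Tz\le g^Ty$.

Let $x_0^*$ minimize $V$ on $Q$. By convexity, every point of the cube $(1-\varepsilon)x_0^*+\varepsilon Q$ satisfies (18). If no evaluated point did, this cube would satisfy all the listed inequalities. It contains a ball of radius $r$, contrary to (3)-(4). The counts follow from Theorem 2 and Section 5. ||

The proof applies unchanged to any continuous convex function on a cube whose values and subgradients can be computed.

## 9. CONCLUSION

The method rests on two devices. Each penalized constraint is shifted by the length of its normal in the metric of $C^{-1}$. Each weight is left alone until its multiplier leaves a fixed window or its leverage becomes small. The potential (7) pays for all the resulting changes. For a solvable program of full row rank, finite termination thereby becomes a bound of $O(m\ln(m\chi))$ steps and pivots, in which the number of variables does not appear.

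The constants were chosen to keep the proofs short, and no numerical experiments have been made. An analysis in finite precision remains to be done.
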